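\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vw}{\bm{w}}
\newcommand{\va}{\bm{a}}
\newcommand{\vd}{\bm{d}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\dTV}{\mathrm{d_{TV}}}
\newcommand{\BER}{\mathrm{BER}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Mixing Time of Glauber Dynamics\\
for Compressed Sensing of Binary Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the use of Glauber dynamics as a decoder in unsourced random
access, this note gives a short proof of the fast mixing guarantee of Romanov
and Ordentlich, with the same hypothesis and constants. We view each update
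as a one-bit quantizer applied to a dithered affine function of the state.
Two runs that share the dither then contract in expected Hamming distance,
however far apart they are. The proof is self-contained, and needs no path
coupling, influence matrix or reduction to neighboring states.
\end{abstract}

\section{Introduction}

In unsourced random access~\cite{Pol}, many devices transmit at once using a
common codebook, and the receiver has to list the codewords that were sent.
Coded compressed sensing~\cite{ACN} splits this task into smaller ones, each
asking for a sparse binary vector given noisy linear measurements of it.

In~\cite{RO}, Romanov and Ordentlich proposed to take the measurements with a
low-density parity-check (LDPC) matrix, and to decode by sampling from the
posterior with Glauber dynamics. Their main theoretical
result~\cite[Lemma~2]{RO} is that, above an explicit noise level, this chain
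mixes in $O(M\log M)$ steps, where $M$ is the signal
length.\footnote{The statement labelled Theorem~1 in~\cite{RO} is the path
coupling bound, which is quoted there from~\cite{LP} as a tool.}

Their proof has two stages. It first studies two states that differ in a
single bit, and then passes to arbitrary pairs through the path coupling
theorem of Bubley and Dyer~\cite{BD}. The same two stages appear in the more
elementary argument of Levin, Luczak and Peres~\cite{LLP} for the mean-field
Ising model, and in proofs based on Dobrushin's influence
matrix~\cite{DS,Hayes,DGJ}.

In this note we do the work in one stage. Under Gaussian noise, the log-odds
of a bit is an affine function of the other bits, so an arbitrary pair of
states is no harder to handle than a neighboring pair. The coupling is the
classical one, and the simplification lies in its analysis:
\begin{itemize}
\item \textbf{No paths.} One inequality covers all pairs of states, so
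nothing has to be interpolated or composed.
\item \textbf{No cases.} It does not matter whether the updated bit is one on
which the two states already disagree.
\item \textbf{No sums over the graph.} The degrees enter the bound through
the column sums of one matrix.
\end{itemize}

Section~\ref{sec:model} sets up the problem and states the results.
Section~\ref{sec:comparison} compares the argument with earlier ones and
credits its ingredients, and Section~\ref{sec:conclusion} discusses
extensions. The whole proof of the mixing bound is in
Appendix~\ref{sec:proof-thm}.

\section{Compressed Sensing of Binary Signals}\label{sec:model}

The unknown signal $\vx^\star\in\{0,1\}^M$ has i.i.d.\
$\mathrm{Bernoulli}(\rho)$ entries, where $\rho=k/M\in(0,1)$. The decoder
knows $A\in\RR^{n\times M}$ and observes
\begin{equation}\label{eq:model}
\vy=A\vx^\star+\sigma\bm{z},\qquad \bm{z}\sim\mathcal{N}(\bm{0},I),
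\end{equation}
with $\bm{z}$ independent of $\vx^\star$. A binary estimator $\widehat{\vx}$
has bit error rate
$\BER(\widehat{\vx})=\frac1k\Expt\|\widehat{\vx}-\vx^\star\|_1$. We write
$\BER_{\mathrm{opt}}$ for the smallest rate attainable from $\vy$.

\subsection{Sensing matrices from biregular graphs}

We let $A\in\{0,1\}^{n\times M}$ be any matrix with $\nu$ ones in every
column and $s$ ones in every row, and denote its columns by
$\va_1,\ldots,\va_M$. This covers every matrix in Gallager's LDPC ensemble,
which is the one used in~\cite{RO}.

\subsection{Glauber dynamics for recovery}

Consider the distribution
\begin{equation}\label{eq:posterior}
\bbQ(\vx)\propto\exp\Big\{-\frac{1}{2\sigma^2}\|\vy-A\vx\|^2
+\lambda\|\vx\|_1\Big\},\qquad \vx\in\{0,1\}^M .
\end{equation}
For $\lambda=\log\frac{\rho}{1-\rho}$, it is the posterior of $\vx^\star$
given $\vy$. A step of Glauber dynamics picks a uniformly random coordinate
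and redraws it from its conditional law under $\bbQ$, given the other
coordinates. In particular, a state with law $\bbQ$ still has law $\bbQ$
after the step. Let $\vx^{(T)}$ be the state after $T$ steps from
$\vx^{(0)}$, and let $\bbQ^{(T)}$ be its law.

Redrawing a bit amounts to comparing its log-odds with an independent
logistic random variable, which we call the dither. When $\sigma$ is large,
the log-odds depend only weakly on the state. Two runs that see the same
dither should then usually write the same bit, and so forget where they
started. The following theorem makes this precise.

\begin{Theorem}[{Fast mixing; \cite[Lemma~2]{RO}}]\label{thm:mixing}
Fix arbitrary $\vy\in\RR^n$, $\lambda\in\RR$, $\vx^{(0)}\in\{0,1\}^M$ and
$\sigma^2>0$. Assume $4\sigma^2>\nu(s-1)$, and put
$\gamma=1-\frac{\nu(s-1)}{4\sigma^2}$. Then for every $T\ge0$, the total
variation distance satisfies
\[
\dTV\big(\bbQ^{(T)},\bbQ\big)\le Me^{-\gamma T/M}.
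\]
In particular, it is at most $\eps>0$ as soon as
\[
T\ge\big(\log(1/\eps)+\log M\big)\cdot
\frac{4\sigma^2M}{4\sigma^2-\nu(s-1)} .
\]
\end{Theorem}

The proof appears in Appendix~\ref{sec:proof-thm}.

In~\cite{RO}, mixing is used to show that $O(M\log M)$ steps bring the bit
error rate below twice the optimum, plus an inverse polynomial term. Our
proof controls the Hamming distance itself, so this conclusion also follows
directly.

\begin{Corollary}[Bit error rate]\label{cor:ber}
In the model~\eqref{eq:model}, let $\lambda=\log\frac{\rho}{1-\rho}$ and
$4\sigma^2>\nu(s-1)$. For any initial estimate
$\vx^{(0)}=\vx^{(0)}(\vy)\in\{0,1\}^M$,
\[
\BER(\vx^{(T)})\le 2\,\BER_{\mathrm{opt}}+e^{-\gamma T/M}\,\BER(\vx^{(0)}).
\]
\end{Corollary}

See Appendix~\ref{sec:proof-cor} for the proof. Since $\BER(\bm{0})=1$, a
run started at zero makes the last term at most $\eps$ once
$T\ge\gamma^{-1}M\log(1/\eps)$.

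\section{Comparison with known proofs}\label{sec:comparison}

We know of four elementary routes to bounds of this kind. Applied
to~\eqref{eq:posterior}, each needs the conditional law of a bit, a bound on
the slope of the logistic function, and the degree count $\nu(s-1)$. Our
proof needs these too. The differences are in the remaining steps.

\begin{enumerate}
\item \emph{Path coupling}~\cite{BD}, used in~\cite{RO} and
in~\cite[Theorem~15.1]{LP}. Contraction is checked for neighbors, with a
separate case for the bit on which they differ. A general theorem, proved by
composing couplings along a path, extends it to all pairs.

\item \emph{Shared randomness along a path}~\cite[Proposition~2.1]{LLP}.
All starting states are driven by the same random variables, so couplings
need not be composed. The neighbor calculation, its cases and the summation
along a path remain. This is the shortest earlier self-contained argument we
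know, and ours uses the same coupling.

\item \emph{Dobrushin's method}~\cite{DS,Hayes,DGJ}; see
also~\cite[Section~3]{MM}. One defines the influence of one bit on another
as a maximum over neighboring states, bounds it, and extends the bound to
arbitrary states by changing one bit at a time. This gives a recursion for
the vector of disagreement probabilities.

\item \emph{Bounding chains}; see~\cite[Section~4]{PB} for a recent
treatment. One builds an auxiliary chain with a third symbol for undecided
bits, checks that it encloses all trajectories, and shows that the undecided
bits die out. This also gives exact sampling, which
Theorem~\ref{thm:mixing} does not require.
\end{enumerate}

Here, these steps are replaced by the single inequality~\eqref{eq:contract},
which is read off the update rule. It is the bound one would reach by summing
Dobrushin's recursion over the coordinates.

The ingredients are not new. The noisy threshold form of Glauber dynamics is
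standard for stochastic neural networks~\cite{HKP}, and convergence of random
maps that contract on average is a classical principle~\cite{DF}. Related
Hamming contraction bounds were obtained by Tosh~\cite{Tosh}, in terms of
$\ell_1$ operator norms, for alternating Gibbs sampling in restricted
Boltzmann machines, and by Gissler, Saremi and Bach~\cite[Theorem~1]{GSB} for
Gibbs sampling on the hypercube. Our contribution is the shorter derivation
of Theorem~\ref{thm:mixing} from these ingredients.

\section{Conclusion and additional discussion}\label{sec:conclusion}

We have obtained the mixing guarantee of~\cite{RO} from one contraction
inequality, valid for every pair of states. We end with two remarks on its
scope.

\textbf{Other matrices and priors.} For any real matrix $A$, the proof goes
through with $G$ equal to the off-diagonal part of $A^\top A$, with
$\|\va_i\|^2$ in place of $\nu$ in $b_i$, and with
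$\max_j\sum_{i\ne j}|\va_i^\top\va_j|$ in place of $\nu(s-1)$. Each bit may
also have its own prior parameter $\lambda_i$, since this changes only $b_i$.

\textbf{Lower noise levels.} As stressed in~\cite{RO}, the hypothesis is far
from the regime where the decoder is useful: for $\nu=16$ and $s=128$ it
requires $\sigma^2>508$. The present argument does not explain the good
performance observed there at much lower noise.

\appendix

\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm:mixing}}\label{sec:proof-thm}

Let $G=A^\top A-\nu I$. This matrix is symmetric, has nonnegative entries and
zero diagonal, and satisfies $G\bm{1}=\nu(s-1)\bm{1}$. Hence
$\|G\vd\|_1\le\nu(s-1)\|\vd\|_1$ for all $\vd\in\RR^M$.

Expanding the square in~\eqref{eq:posterior}, the log-odds of $x_i=1$ given
the other bits is $b_i-(G\vx)_i/\sigma^2$, where
$b_i=\lambda+(\va_i^\top\vy-\nu/2)/\sigma^2$. So a step of the dynamics picks
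a uniform $i$ and sets
\[
x_i\leftarrow\bm{1}\big\{L\le b_i-(G\vx)_i/\sigma^2\big\},
\]
where the independent dither $L$ has distribution function
$\varphi(u)=1/(1+e^{-u})$, and thus density $\varphi(1-\varphi)\le1/4$.

Run a second copy $\vw^{(t)}$ from an independent $\vw^{(0)}\sim\bbQ$, using
the same $(i,L)$ at each step, and let $\vd^{(t)}=\vx^{(t)}-\vw^{(t)}$. A
step erases the $i$th entry of $\vd^{(t)}$. The two new bits differ only if
$L$ falls between the two thresholds, which are
$|(G\vd^{(t)})_i|/\sigma^2$ apart. Averaging over $L$ and $i$,
\begin{equation}\label{eq:contract}
\Expt\big[\|\vd^{(t+1)}\|_1\,\big|\,\vx^{(t)},\vw^{(t)}\big]
\le\Big(1-\frac1M\Big)\|\vd^{(t)}\|_1+\frac{\|G\vd^{(t)}\|_1}{4\sigma^2M}
\le\Big(1-\frac{\gamma}{M}\Big)\|\vd^{(t)}\|_1 .
\end{equation}
Since $\vw^{(T)}\sim\bbQ$ and $\|\vd^{(0)}\|_1\le M$, every
$S\subseteq\{0,1\}^M$ satisfies
\[
|\bbQ^{(T)}(S)-\bbQ(S)|\le\Pr\big(\vd^{(T)}\ne\bm{0}\big)
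\le\Expt\|\vd^{(T)}\|_1\le M(1-\gamma/M)^T\le Me^{-\gamma T/M}.
\tag*{$\square$}
\]

\subsection{Proof of Corollary~\ref{cor:ber}}\label{sec:proof-cor}

Given $\vy$, run the two copies above independently of $\vx^\star$. The pairs
$(\vw^{(0)},\vy)$ and $(\vx^\star,\vy)$ have the same law, so
$\Expt\|\vd^{(0)}\|_1=k\,\BER(\vx^{(0)})$. By~\eqref{eq:contract},
\[
\Expt\|\vx^{(T)}-\vw^{(T)}\|_1\le e^{-\gamma T/M}\,k\,\BER(\vx^{(0)}).
\]
Given $\vy$, the vectors $\vw^{(T)}$ and $\vx^\star$ are independent samples
from $\bbQ$. With $q_i=\Pr(x_i^\star=1\mid\vy)$, the calculation of Cover and
Hart~\cite{CH} gives
\[
\Expt\|\vw^{(T)}-\vx^\star\|_1=\sum_{i=1}^M\Expt\big[2q_i(1-q_i)\big]
\le2\sum_{i=1}^M\Expt\min\{q_i,1-q_i\}=2k\,\BER_{\mathrm{opt}} .
\]
The last equality holds because the optimal estimator picks the more likely
value of each bit. Add the two bounds, apply the triangle inequality and
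divide by $k$. \hfill$\square$

\end{document}
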